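# Tight approximation bounds for the initial vector of two-phase algorithms for L-convex function minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how to start the two-phase algorithms so as to minimize the expected number of updates, given a finite distribution of L$^\natural$-convex functions on $\mathbb Z^n_+$ with bounded sets of minimizers. Up to an additive constant, the threshold for polynomial-time approximation is $2$ for the basic algorithm and $3/2$ for the variant used in auctions. Any smaller ratio requires exponentially many function evaluations, and is NP-hard to attain for explicitly listed unit-demand markets.

## 1 Introduction and Result

Motivated by the choice of starting prices in an auction, we ask how far the bounds of Murota–Shioura [10] on two-phase algorithms can be improved as a guide to where to start. Throughout, $g:\mathbb Z^n\to\mathbb R\cup\{+\infty\}$ has effective domain $\mathbb Z^n_+$ and a nonempty set of minimizers contained in $[0,K]^n$. We assume that $g$ is *L$^\natural$-convex* [8], that is,

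$$g(p)+g(q)\ge g((p+\lambda\mathbf 1)\wedge q)+g(p\vee(q-\lambda\mathbf 1))\qquad(p,q\in\mathbb Z^n_+,\ \lambda\in\mathbb Z_+).\tag{1.1}$$

Here $\wedge$ and $\vee$ are the componentwise minimum and maximum. Let $N=\{1,\dots,n\}$, and let $\chi_X$ be the characteristic vector of $X\subseteq N$.

**Algorithm TwoPhase**

- Step 0: Receive an initial vector $p\in\mathbb Z^n_+$.
- Up Phase: While $\min_X g(p+\chi_X)<g(p)$, replace $p$ by $p+\chi_X$ for a minimizing $X$.
- Down Phase: While $\min_X g(p-\chi_X)<g(p)$, replace $p$ by $p-\chi_X$ for a minimizing $X$.

The variant TwoPhaseMinMin [12] takes the minimal minimizing $X$ going up and the maximal one going down, and ends a phase when that set is empty. It returns the minimal minimizer of $g$.

Let $T(g,p)$ and $T_{\min}(g,p)$ be the numbers of updates made by the two algorithms from $p$. The former does not depend on tie-breaking (Lemma 3.3). Put

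$$\|x\|^+=\max(0,x(1),\dots,x(n)),\qquad \eta(p,q)=\|p-q\|^++\|q-p\|^+,$$

and let $\mu(g,p)$ be the $\eta$-distance from $p$ to $\arg\min g$.

**Proposition 1.1 ([10, Theorems 1.1 and 1.4])** *If $q$ is the minimal minimizer of $g$, then $T(g,p)\le2\mu(g,p)$ and $T_{\min}(g,p)\le2\eta(p,q)$.*

Every update has $\eta$-length one, so also $T(g,p)\ge\mu(g,p)$ and $T_{\min}(g,p)\ge\eta(p,q)$.

A *prior* is a list of functions $g_1,\dots,g_S$ as above, given by evaluation oracles, together with $K$ and rational probabilities $\pi_1,\dots,\pi_S$. The initial vector must be chosen before the function is drawn. We therefore wish to minimize

$$F(p)=\sum_s\pi_sT(g_s,p)\qquad\text{or}\qquad F_{\min}(p)=\sum_s\pi_sT_{\min}(g_s,p)$$

over $p\in\mathbb Z^n_+$. The optimal values are denoted by $F^*$ and $F^*_{\min}$. "Polynomial" means polynomial in $n$, $S$, $\log K$, and the encoding length of $\pi$.

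Minimizing the expectation of the bounds in Proposition 1.1 gives ratio $2$, up to rounding. This is part (i) of the next theorem, which is essentially a combination of [10] and [14]. Part (ii) improves the ratio for TwoPhaseMinMin.

**Theorem 1.2**

(i) *A vector $p$ with $F(p)\le2F^*+4$ can be found in polynomial time.*

(ii) *For every $\varepsilon>0$, a vector $p$ with $F_{\min}(p)\le(3/2+\varepsilon)F^*_{\min}$ can be found in polynomial time, with polynomial dependence on $1/\varepsilon$. Ratio $3/2$ is attained if the time may be polynomial in $K$.*

Our main result is that both constants are best possible.

**Theorem 1.3** *Fix $0<\varepsilon\le1/2$ and $C\ge0$. Consider either of the two tasks of finding $p\in\mathbb Z^n_+$ with*

$$F(p)\le(2-\varepsilon)F^*+C,\qquad\text{respectively}\qquad F_{\min}(p)\le(3/2-\varepsilon)F^*_{\min}+C.\tag{1.2}$$

(i) *A randomized algorithm that succeeds with probability at least $1/2$ on every prior makes $\exp(\Omega(\varepsilon^2n))$ oracle calls in the worst case, for all large $n$. This holds already for priors consisting of the Lyapunov functions of $n$ gross-substitutes markets.*

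(ii) *The task is NP-hard for priors consisting of the Lyapunov functions of explicitly given unit-demand markets.*

*In both parts $K$ can be taken to depend only on $\varepsilon$ and $C$.*

Markets and Lyapunov functions are defined in Section 2. Part (i) needs no complexity assumption.

Theorem 1.3 limits every refinement of Proposition 1.1, including those that use more about $g$ than its minimizers. If an estimate of $T$ is always accurate within a factor $2-\varepsilon$, then its expectation cannot be minimized in polynomial time, even up to an additive constant. The same holds for $T_{\min}$ and the factor $3/2-\varepsilon$.

The following example shows why Theorem 1.2 (ii) needs more than a better convex estimate.

**Example 1.4** Take items $0,1,\dots,r$ with $r\ge2$, and let $k$ be a positive multiple of $r$. One unit-demand bidder values only item $0$, at $8k$. Another values item $0$ at $8k$ and every other item at $7k$. By the computations in Section 3 (Lemmas 3.3 and 3.5, and (3.3)), the Lyapunov function $g$ has minimal minimizer $k\chi_{\{0\}}$, and

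$$T_{\min}(g,p)=\min_{j\ge1}p(j)+\max_{j\ge1}p(j)\qquad(\mathbf 0\le p\le k\mathbf 1,\ p(0)=k).$$

This equals $k$ at each of the vectors $k\mathbf 1-k\chi_{\{j\}}$, $j\ge1$, and equals $(2-2/r)k$ at their average. Hence a convex $h$ with $h\le T_{\min}(g,\cdot)\le\rho h$ can exist only if $\rho\ge2-2/r$.

Now let $g$ have probability slightly below $1/2$, and give the remaining probability to a function with minimal minimizer $k\mathbf 1$. The expected $\eta$-distance is minimized only at $k\mathbf 1$, where $F_{\min}$ is about $k$. At $k\chi_{\{0\}}$ it is about $k/2$. Thus minimizing the bound of Proposition 1.1 can lose a factor arbitrarily close to $2$. □

## 2 Motivation from Auction Theory

A *market* has one unit of each item in $N$ and bidders with valuations $f_i:2^N\to\mathbb Z_+$. Writing $p(X)=\sum_{j\in X}p(j)$, its *Lyapunov function* is

$$L(p)=\sum_i\max_{X\subseteq N}\{f_i(X)-p(X)\}+p(N)\qquad(p\in\mathbb Z^n_+).$$

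For gross-substitutes valuations, Ausubel [2] identified the minimizers of $L$ with the equilibrium prices, and Murota–Shioura–Yang [12] proved that $L$ is L$^\natural$-convex. Our constructions use two standard kinds of gross-substitutes valuations [6,16]. A *weighted matroid rank* valuation assigns to $X$ the largest weight of an independent subset of $X$, for nonnegative item weights. A *unit-demand* valuation assigns to $X$ the largest value of an item in $X$. Unspecified item values are zero.

Andersson–Erlanson [1] introduced the two-phase auction for unit-demand bidders, so that an auctioneer with information about the likely equilibrium could use it to shorten the auction. Their auction and its extension in [12] are TwoPhaseMinMin applied to $L$. The bound $3\eta$ of [12] on its length was lowered to $2\eta$ in [10]. These bounds concern a given starting price. Our results determine how well the starting price can be chosen.

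**Corollary 2.1** *Let $0<\varepsilon\le 1/2$. Given an explicit finite distribution of unit-demand markets, one can find in polynomial time starting prices for which the expected number of price updates of the two-phase auction is within a factor $3/2+\varepsilon$ of the optimum. Attaining the factor $3/2-\varepsilon$ is NP-hard.*

The closest work on choosing initial vectors concerns learned warm starts. Dinitz et al. [5] learn dual solutions for matching problems. Sakaue–Oki [13,14] treat L$^\natural$-convex functions and learn a vector with nearly minimum expected $\eta$-distance to a minimizer, or to the set of minimizers. That convex objective is the right one for ordinary steepest descent, which makes exactly $\mu$ updates [9]. For the two-phase algorithms it gives the ratio $2$. Sharma [15] proves hardness results for tuning other algorithms from data, including gradient descent with the iteration count as the loss. We know of no earlier lower bound for the present problem, and of no earlier ratio below $2$.

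## 3 Proof

### 3.1 The exact number of updates

Let $q$ and $\bar q$ be the minimal and maximal minimizers of $g$. For $p\in\mathbb Z^n$, let $\Phi(p)$ be the minimal minimizer of $g$ on $\{x\mid x\ge p\}$; this is the vector $p^\oplus$ of [10]. To see that it exists, take $\lambda\ge0$ with $p\le q+\lambda\mathbf 1$. By (1.1), replacing $x$ with $x\wedge(q+\lambda\mathbf 1)$ does not increase $g$, so the minimum is attained. The minimizers are closed under $\wedge$ and bounded below.

Clearly $\Phi(\Phi(p))=\Phi(p)=\Phi(p\vee\mathbf 0)$ and $\Phi(\mathbf 0)=\Phi(q)=q$. We put

$$u(p)=\|\Phi(p)-p\|_\infty.$$

The two lemmas in this subsection recast the analysis of [7,10,12] in the form we need.

**Lemma 3.1** *If $p\le p'+\lambda\mathbf 1$ with $\lambda\in\mathbb Z_+$, then $\Phi(p)\le\Phi(p')+\lambda\mathbf 1$. In particular, $q\le\Phi(p)\le q+\|p-q\|^+\mathbf 1$.*

*Proof* Let $x=\Phi(p)$ and $y=\Phi(p')$. Since $y\vee(x-\lambda\mathbf 1)\ge p'$, its value is at least $g(y)$. So (1.1) gives $g((y+\lambda\mathbf 1)\wedge x)\le g(x)$. As $(y+\lambda\mathbf 1)\wedge x\ge p$, the minimality of $x$ yields $x\le y+\lambda\mathbf 1$. □

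**Proposition 3.2 ([9]; see also [11, Theorems 1.3 and 1.4])** *Let $h$ be an L$^\natural$-convex function with arbitrary effective domain, and let $p$ be in that domain. If $h$ has a minimizer $x\ge p$, then the up phase of TwoPhase started at $p$ ends at a minimizer. Its number of updates is the least value of $\|x-p\|_\infty$ over such $x$. The symmetric statement holds for the down phase.*

**Lemma 3.3** *For $p\in\mathbb Z^n_+$,*

$$T(g,p)=u(p)+\|p-\bar q\|^+,\qquad T_{\min}(g,p)=u(p)+\|p-q\|^+,$$

*where the two terms count the updates of the two phases.*

*Proof* Apply Proposition 3.2 to the restriction of $g$ to $\{x\mid x\ge p\}$. The up phase of TwoPhase makes $u(p)$ updates and ends at a minimizer $x$ of this restriction. Since $g(x\vee\bar q)\ge g(x)$, (1.1) shows that $x\wedge\bar q$ minimizes $g$. It is the largest minimizer below $x$, so the down phase makes $\|x-\bar q\|^+$ updates.

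This number is at least $b=\|p-\bar q\|^+$. Conversely, $(\bar q+b\mathbf 1)\wedge x\ge p$, so (1.1) shows that $\bar q\vee(x-b\mathbf 1)$ minimizes $g$. Hence $x\le\bar q+b\mathbf 1$, which proves the first formula.

For the second we use the perturbation $g_\zeta(x)=g(x)+\zeta x(N)$ from [10]. The truncation $x\mapsto x\wedge(q+\lambda\mathbf 1)$ confines its minimizers, both globally and on $\{x\mid x\ge p\}$, to a finite set independent of $\zeta>0$. For small $\zeta$ they are therefore unique, and equal to $q$ and $\Phi(p)$, respectively. Thus TwoPhase makes $u(p)+\|p-q\|^+$ updates on $g_\zeta$. This run stays in a fixed finite set, so for small $\zeta$ it coincides with the run of TwoPhaseMinMin on $g$. □

In particular, $\Phi(p)=p$ if and only if $g(p+\chi_X)\ge g(p)$ for all $X$. Also, $q$, $\bar q$, and $\Phi(p)$ can be computed in polynomial time by L$^\natural$-convex minimization over boxes [8, Section 10.3] and binary search on the coordinates.

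### 3.2 Proof of Theorem 1.2

For (i), each set $\arg\min g_s$ is described by integer bounds on coordinates and their differences. This description can be computed in polynomial time by binary search and L$^\natural$-convex minimization (see also [14]). Use linear programming to minimize $\sum_s\pi_s\eta(p,x_s)$ over real $p\ge\mathbf 0$ and real $x_s$ satisfying these inequalities. The optimum is at most $F^*$.

Rounding all vectors down preserves the inequalities and increases each $\eta(p,x_s)$ by at most $2$. Proposition 1.1 then gives $F(\lfloor p\rfloor)\le2F^*+4$.

For (ii), write $q_s,\Phi_s,u_s$ for the objects associated with $g_s$. The key step is to optimize over a box with an error of only half its width. The vector returned may lie outside the box.

**Lemma 3.4** *Let $\ell\in\mathbb Z^n$ and $w\in\mathbb Z_+$, and suppose that $D=\{p\in\mathbb Z^n_+\mid\ell\le p\le\ell+w\mathbf 1\}$ is nonempty. Then one can find in polynomial time a vector $p\in\mathbb Z^n_+$ with $F_{\min}(p)\le\min_DF_{\min}+w/2$.*

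*Proof* Put $r_s=\Phi_s(\ell)$ and

$$h_s(p)=\|r_s-p\|^++\|p-q_s\|^+.$$

For $p\in D$ we have $\Phi_s(p)\ge r_s$, and hence $h_s(p)\le T_{\min}(g_s,p)$.

Let $\hat p$ minimize $\sum_s\pi_sh_s$ on $D$. It is found by minimizing $\sum_s\pi_s(y_s-x_s)$ subject to the bounds defining $D$ and

$$x_s\le0,\quad x_s\le p(j)-r_s(j),\quad y_s\ge0,\quad y_s\ge p(j)-q_s(j)\qquad(\text{all }s,j).$$

These are difference constraints with integer data, so the linear program has an integral optimal solution. Our second candidate is $\check p=(\hat p-w\mathbf 1)\vee\mathbf 0$.

**Claim:** $T_{\min}(g_s,\hat p)+T_{\min}(g_s,\check p)\le2h_s(\hat p)+w$ for every $s$.

[Proof of Claim] Let $a=\|r_s-\hat p\|^+$ and $b=\|\hat p-q_s\|^+$. Lemma 3.1 gives both $\Phi_s(\hat p)\le r_s+w\mathbf 1$ and $\Phi_s(\hat p)\le q_s+b\mathbf 1\le r_s+b\mathbf 1$. Therefore

$$T_{\min}(g_s,\hat p)\le a+\min(w,b)+b.$$

Next, $\Phi_s(\check p)=\Phi_s(\hat p-w\mathbf 1)\le r_s$, so $u_s(\check p)\le a+w$. Since $q_s\ge\mathbf 0$, we also have $\|\check p-q_s\|^+\le\max(b-w,0)$. Therefore

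$$T_{\min}(g_s,\check p)\le a+\max(w,b).$$

The two bounds add up to $2(a+b)+w$. [End of Proof of Claim]

Taking expectations shows that the better of $\hat p$ and $\check p$ has the required value. Lemma 3.3 lets us compare them in polynomial time. □

For a finite set $\Gamma\subseteq\mathbb Z_+$, consider the following algorithm.

**Algorithm BoxAndShift**

- Step 1: For every $s$ and all $\alpha,\beta\in\Gamma$, apply Lemma 3.4 with $\ell=q_s-\alpha\mathbf 1$ and $w=\alpha+\beta$.
- Step 2: Output the vector found with the smallest value of $F_{\min}$.

Let $p^*$ minimize $F_{\min}$, and choose $s$ minimizing $\eta(p^*,q_s)$. Put $\alpha=\|q_s-p^*\|^+$ and $\beta=\|p^*-q_s\|^+$. The corresponding box contains $p^*$, and

$$\alpha+\beta\le\sum_{s'}\pi_{s'}\eta(p^*,q_{s'})\le F^*_{\min}\le F_{\min}(\mathbf 0)\le K.$$

Thus $\Gamma=\{0,\dots,K\}$ gives ratio $3/2$.

For polynomial time, let $\Gamma$ consist of $0$ and the numbers $\lfloor(1+\varepsilon)^i\rfloor$, $i\ge0$, up to the first that is at least $K$. Rounding $\alpha$ and $\beta$ up to $\Gamma$ keeps $p^*$ in the box and multiplies the width by at most $1+\varepsilon$. This proves Theorem 1.2.

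### 3.3 Test markets

Both parts of Theorem 1.3 use markets whose up phase is empty exactly when the initial prices satisfy a certain nonconvex condition. Fix a positive integer $k$. Write $t^+=\max(t,0)$ and $\min_Wp=\min_{j\in W}p(j)$.

We call a gross-substitutes market a *test market* if, for some nonempty $W\subseteq N$,

$$L(p)=\psi(p)+\sum_i\bigl(\tau_i(p)+k-\min\nolimits_Wp\bigr)^+\qquad(\mathbf 0\le p\le7k\mathbf 1).\tag{3.1}$$

Here the sum is finite and nonempty. The functions $\psi$ and $\tau_i$ are required to be integer-valued, nondecreasing, and independent of the prices in $W$, with $0\le\tau_i(p)\le\|p\|_\infty$. Put $\tau=\max_i\tau_i$.

**Lemma 3.5** *A test market has $q=k\chi_W$, and*

$$u(p)=\bigl(\tau(p)+k-\min\nolimits_Wp\bigr)^+\qquad(\mathbf 0\le p\le5k\mathbf 1).$$

*Proof* Let $\mathbf 0\le x\le6k\mathbf 1$. If $\min_Wx\ge\tau(x)+k$, the sum in (3.1) vanishes at $x$. Then no $x+\chi_X$ has smaller value, and $\Phi(x)=x$. Otherwise $L(x+\chi_W)<L(x)$, and $\Phi(x)\ne x$.

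Given $p$, obtain $y$ by replacing $p(j)$ with $\max(p(j),\tau(p)+k)$ for $j\in W$. Then $p\le y\le6k\mathbf 1$ and $\Phi(y)=y$, so $\Phi(p)\le y$. Since $\Phi(p)$ is also a fixed point of $\Phi$, we have $\min_W\Phi(p)\ge\tau(\Phi(p))+k\ge\tau(p)+k$. Hence $\Phi(p)=y$. This gives the formula for $u$, and $p=\mathbf 0$ gives $q=k\chi_W$. □

Starting from $\mathbf 0$ takes only $k$ updates in a test market. We add one more market to make low starting prices costly as well. Let $N=V\cup\{z\}$ with $z\notin V$. The *base market* has unit-demand bidders who each value a single item.

- For TwoPhase, each $j\in V$ has one bidder of value $k$, and $z$ has two bidders of value $k$. The minimizers are the vectors $\mathbf 0\le p\le k\mathbf 1$ with $p(z)=k$.
- For TwoPhaseMinMin, each $j\in V$ has two bidders of value $k$, and $z$ has two bidders of value $2k$. The only minimizer is $k\mathbf 1+k\chi_{\{z\}}$.

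To treat the algorithms together, set $(G,\kappa)=(F,0)$ in the first case and $(G,\kappa)=(F_{\min},1)$ in the second. Choose

$$\delta=1/\lceil10/\varepsilon\rceil,\qquad k>20C/\varepsilon.$$

Given a list of test markets in which nobody values $z$, we form a prior as follows. The base market has probability $1/2$, and the test markets share the other half equally. For $B\subseteq V$, put $p_B=k\chi_{N\setminus B}$.

**Lemma 3.6** *Let $\theta=(2+\kappa-5\delta)k/2$.*

(a) *Suppose that, for some $B\subseteq V$, we have $u(p_B)=0$ in at least a fraction $1-\delta$ of the test markets. Then every $p$ satisfying (1.2) has $G(p)<\theta$.*

(b) *If $p\not\le5k\mathbf 1$, or if the average of $u(p)$ over the test markets is at least $(1-5\delta)k$, then $G(p)\ge\theta$.*

*Proof* (a) From $p_B$ the base market takes $\kappa k$ updates. In every test market the down phase takes at most $k$ updates, and $u(p_B)\le2k$ by Lemma 3.5. Hence $2G(p_B)\le(1+\kappa+2\delta)k$. With $\rho=(2+\kappa)/(1+\kappa)\le2$, condition (1.2) implies

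$$2G(p)\le(\rho-\varepsilon)(1+\kappa+2\delta)k+2C\le(2+\kappa+4\delta-\varepsilon)k+2C<2\theta.$$

(b) If $p\not\le5k\mathbf 1$, the down phase of the base market alone takes more than $3k\ge2\theta$ updates.

Otherwise, the up phase of the base market takes at least $(1+\kappa)k-p(z)$ updates. Every minimizer of a test market gives $z$ price zero, so its down phase takes at least $p(z)$ updates. Therefore

$$2G(p)\ge(1+\kappa)k-p(z)+(1-5\delta)k+p(z)=2\theta.\qquad\square$$

### 3.4 Proof of Theorem 1.3 (i)

We hide a random set in a matroid, in the manner of oracle lower bounds for submodular optimization such as [17]. Let $m=|V|=n-1$ and $d=\lfloor\delta m\rfloor$, with $n$ large enough that $d\ge2$. For $v\in V$ and a $d$-element set $B\subseteq V$, put

$$\mathcal I=\{Z\subseteq V\mid|Z|\le m-d\},\qquad\mathcal I_{v,B}=\{Z\in\mathcal I\mid Z\not\supseteq B\cup\{v\}\}.$$

The latter defines a matroid, namely a truncation of the matroid whose only circuit is $B\cup\{v\}$.

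Market $(v,B)$ has two bidders. The first values only $v$, at $8k$. The second has the weighted rank valuation of $\mathcal I_{v,B}$, with weights $\omega(v)=8k$ and $\omega(j)=7k$ for $j\in V\setminus\{v\}$. Thus

$$L_{v,B}(p)=(8k-p(v))^++\max_{Z\in\mathcal I_{v,B}}\{\omega(Z)-p(Z)\}+p(N).\tag{3.2}$$

We check that this is a test market. For $p\le7k\mathbf 1$ the maximum is attained at a basis $V\setminus X$, where $|X|=d$ and $X$ meets $B\cup\{v\}$. Hence

$$L_{v,B}(p)=\text{const}+p(z)-p(v)+\max_X\{p(X)-k\chi_X(v)\}.$$

Among the prices of the items in $V\setminus\{v\}$, let $\sigma(p)$ be the sum of the $d-1$ largest and let $p_{(d)}$ be the $d$-th largest. Put

$$\tau(p)=\min\Bigl\{p_{(d)},\ \max_{j\in B\setminus\{v\}}p(j)\Bigr\}.$$

The best $X$ containing $v$ has value $p(v)-k+\sigma(p)$. The best $X$ avoiding $v$ has value $\sigma(p)+\tau(p)$. Consequently

$$L_{v,B}(p)=\text{const}+p(z)+\sigma(p)+(\tau(p)+k-p(v))^+,$$

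which is (3.1) with $W=\{v\}$.

Let $\mathcal P_B$ be the prior formed from the $m$ test markets $(v,B)$, $v\in V$. For $v\notin B$ we have $\tau(p_B)=0$ and $p_B(v)=k$, so $u(p_B)=0$. Thus Lemma 3.6 (a) applies to every $\mathcal P_B$.

Let $\mathcal P$ be the prior obtained by using $\mathcal I$ in place of every $\mathcal I_{v,B}$. It does not depend on $B$. All these priors have the same probabilities, and $K=8k$ is valid for all of them.

Consider an algorithm making at most $M$ calls. Fix its random bits and run it on $\mathcal P$. For each call to a test market at a point of $\mathbb Z^n_+$, record a set $Z\in\mathcal I$ attaining the maximum in the analogue of (3.2). For the output $p$, record the set $Z_0$ obtained by deleting from $V$ a set of $d$ highest-priced items.

Now draw $B$ uniformly. Each recorded set has at most $m-d$ elements, so it contains $B$ with probability at most $(1-d/m)^d\le e^{-d^2/m}$.

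Suppose that no recorded set contains $B$. Then each recorded maximizer belongs to the relevant $\mathcal I_{v,B}\subseteq\mathcal I$. So the algorithm receives the same answers on $\mathcal P_B$ and outputs the same $p$. For each $v\in Z_0$, the $d$ items of $V\setminus Z_0$ cost at least $p(v)$, and one of them lies in $B$. Hence $\tau(p)\ge p(v)$ in market $(v,B)$.

If $p\le5k\mathbf 1$, Lemma 3.5 now gives $u(p)\ge k$ in at least a fraction $1-\delta$ of the test markets. So Lemma 3.6 (b) applies whether or not $p\le5k\mathbf 1$, and $p$ violates (1.2).

Averaging over the random bits, some $\mathcal P_B$ has success probability at most $(M+1)e^{-d^2/m}$. Therefore $M+1\ge e^{d^2/m}/2=\exp(\Omega(\varepsilon^2n))$. □

### 3.5 Proof of Theorem 1.3 (ii)

We use the hardness of approximating set cover, stated for hitting sets.

**Proposition 3.7 ([3])** *For every constant $\Lambda\ge1$, given a hypergraph $(U,E)$ and an integer $1\le t\le|U|$, it is NP-hard to distinguish the following cases: some set of at most $t$ vertices meets all edges; no set of at most $\Lambda t$ vertices does.*

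We may assume that $E$ and all its edges are nonempty. A *test* on $V$ consists of a nonempty set $W\subseteq V$ and one or more pairwise disjoint nonempty *blocks* $I\subseteq V\setminus W$. A set $B\subseteq V$ *passes* the test if it avoids $W$ and meets every block.

Disjointness is what allows a test to be realized with one unit of each item. We obtain it by sampling edges from separate copies of the hypergraph, using the standard pairwise independent sampling of [4].

**Lemma 3.8** *Given a list of tests, it is NP-hard to distinguish the following cases:*

(Yes) *some set passes at least a fraction $1-\delta$ of the tests;*

(No) *every set passes at most a fraction $\delta$ of the tests.*

*Proof* Take $\Lambda=2/\delta^2$ in Proposition 3.7. Choose a prime $P$ between $|U|+\Lambda t|E|$ and twice that number, and put $R=\lfloor\delta P/t\rfloor$. Then $\delta P/(2t)\le R<P$. Fix a map $\varphi$ from $\mathbb Z/P\mathbb Z$ to the disjoint union of $U$ and $E$ under which every vertex has exactly one preimage and every edge has at least $\Lambda t$.

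Let $V$ consist of $\{1,\dots,R\}\times U$ and two more elements $j_0,j_1$. For each of the $P^2$ pairs $(x,y)$ of residues, put $\xi_i=\varphi(x+iy)$ for $1\le i\le R$, and define a test as follows.

- The set $W$ consists of $j_0$ and the pairs $(i,\xi_i)$ with $\xi_i\in U$.
- The blocks are $\{j_1\}$ and the sets $\{i\}\times\xi_i$ with $\xi_i\in E$.

The list has polynomial size. For a uniformly chosen test, the $\xi_i$ are pairwise independent.

Suppose that $H$ meets all edges and $|H|\le t$. The set $\{j_1\}\cup(\{1,\dots,R\}\times H)$ fails only if some $\xi_i$ lies in $H$. This has probability at most $Rt/P\le\delta$.

Suppose instead that every hitting set has more than $\Lambda t$ vertices. Given $B\subseteq V$, put $B_i=\{v\in U\mid(i,v)\in B\}$. Let $A_i$ be the event that $\xi_i$ is a vertex in $B_i$ or an edge disjoint from $B_i$. Either $|B_i|>\Lambda t$ or $B_i$ misses an edge, so $\Pr[A_i]\ge\Lambda t/P$.

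The number of events $A_i$ that occur thus has mean at least $R\Lambda t/P\ge1/\delta$. By pairwise independence its variance is at most its mean. The set $B$ passes only if this number is zero, which has probability at most $\delta$ by Chebyshev's inequality. □

We turn each test into a unit-demand market on $N=V\cup\{z\}$. For each $j\in W$ there is a bidder who values only $j$, at $8k$. For each block $I$ there is a bidder who values the items of $I$ at $7k$ and those of $W$ at $8k$. For $\mathbf 0\le p\le7k\mathbf 1$,

$$L(p)=\text{const}+\Bigl[p(N\setminus W)-\sum_I\min\nolimits_Ip\Bigr]+\sum_I\bigl(\min\nolimits_Ip+k-\min\nolimits_Wp\bigr)^+.\tag{3.3}$$

The bracket is nondecreasing, because the blocks are disjoint and each $p(I)-\min_Ip$ is nondecreasing. So this is a test market with $\tau(p)=\max_I\min_Ip$. Form the prior of Section 3.3 from these markets, again with $K=8k$.

If $B$ passes a test, then $\tau(p_B)=0$ and $\min_Wp_B=k$, so $u(p_B)=0$. In case (Yes), therefore, every $p$ satisfying (1.2) has $G(p)<\theta$ by Lemma 3.6 (a).

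In case (No), let $\mathbf 0\le p\le5k\mathbf 1$, and consider the level sets $\{j\in V\mid p(j)\le\lambda\}$ for $\lambda=0,\dots,5k-1$. Such a set passes a test exactly when $\tau(p)\le\lambda<\min_Wp$. By Lemma 3.5,

$$u(p)\ge k-\bigl(\min\nolimits_Wp-\tau(p)\bigr)^+=k-\#\{\lambda\mid\text{the level set at }\lambda\text{ passes}\}.$$

Each level set passes at most a fraction $\delta$ of the tests, so the average of $u(p)$ is at least $(1-5\delta)k$. By Lemma 3.6 (b), $G(p)\ge\theta$ for every $p\in\mathbb Z^n_+$.

The value $G(p)$ is computable in polynomial time by Lemma 3.3. Thus any vector satisfying (1.2) distinguishes the two cases of Lemma 3.8, which completes the proof of Theorem 1.3. □

## 4 Concluding Remark

The analysis of BoxAndShift proves slightly more than Theorem 1.2 (ii).

**Proposition 4.1** *With $\Gamma=\{0,\dots,K\}$, the output $p$ of BoxAndShift satisfies*

$$F_{\min}(p)\le F^*_{\min}+\tfrac12\min_s\eta(p^*,q_s)$$

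*for every optimal initial vector $p^*$.*

*Proof* The box selected in Section 3.2 contains $p^*$ and has width $\min_s\eta(p^*,q_s)$. Apply Lemma 3.4. □

This explains why the two thresholds differ. A function on which TwoPhaseMinMin is fast from $p^*$ reveals the approximate position of $p^*$. A function on which TwoPhase is fast may reveal very little, because its set of minimizers can be large, as in the first base market.

Our lower bounds let both the number of items and the number of markets grow, and the bidders' valuations are correlated under the priors we construct. We do not know whether the thresholds $2$ and $3/2$ persist for independently drawn valuations.
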